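\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{cite,enumerate,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\IND}{\mathcal{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Threshold Transmission Control with a Logarithmic Approximation Ratio in Network-coded Relays with Many Independent Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a relay that buffers $N$ flows and can serve several of them with one XORed broadcast. The traffic and fading of each flow form a finite Markov chain, the chains are independent, and symbols may be discarded at a cost. Minimizing the total cost of power, delay, loss and error is a Markov decision process (MDP) whose state space is exponential in $N$. We construct a policy that consists of a fixed broadcast timetable and one queue threshold rule per flow. It is computed in time polynomial in $N$, the buffer lengths, the horizon and the description of the model. When the horizon and the number of coding groups are polynomial in $N$, its cost is at most $(1+o(1))\ln N$ times the optimum of the full MDP. This ratio is the best possible, because approximating the optimum within $(1-\eps)\ln N$ is NP-hard. For longer horizons the ratio has a second term, which we show to be unavoidable for policies that let each flow act on its own observations. The proof rests on an entropy bound for how strongly one broadcast decision can depend on many independent flows.
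\end{abstract}

\begin{IEEEkeywords}
approximation algorithm, curse of dimensionality, dynamic programming, Markov decision process, network coding, threshold policy.
\end{IEEEkeywords}

\section{Introduction}

Network coding \cite{Ahlswede} lets a wireless relay deliver symbols of different flows in a single transmission. In a two-way relay the XOR combines two symbols. When receivers overhear their neighbors it can combine many \cite{Katti}, and the possible saving in relay power grows with the number of flows. With random traffic this saving must be paid for by waiting. The resulting tradeoff between power and delay was analyzed for two flows in \cite{Chen,Hsu}. Ding, Sadeghi and Kennedy \cite{Ding} studied the model with Markov fading, where the relay also waits for good channels, as a Markov decision process (MDP).

The concern behind \cite{Ding} is the curse of dimensionality. The remedy pursued there, as in \cite{Djonin,DingSA}, is to prove that the optimal policy is monotonic and then to search over its thresholds. General methods for such proofs are surveyed in \cite{Koole}. However, monotonicity removes only one dimension, because the threshold of a queue still depends on all the other queues and channels. With $N$ flows there are exponentially many thresholds to store, even before any is optimized. This leaves the underlying question open: how close to the optimum can a structured controller of polynomial complexity come?

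Existing methods for large systems do not answer it. Max-weight index coding \cite{Neely} handles many users, but its guarantees concern throughput and do not compare the delay and power cost with the optimum. Sparse sampling \cite{Kearns} takes time exponential in the horizon. The closest results are on stochastic set cover. Multistage versions have logarithmic approximation ratios \cite{Swamy,Byrka}, in polynomial time when the number of stages is constant. For independent requests, logarithmic ratios are known without this restriction \cite{Grandoni,Gupta}, and polylogarithmic ratios are known for set cover with delay \cite{Azar}. In \cite{Grandoni,Gupta,Azar}, however, a set can be bought at any time and serves all pending requests for its elements. A broadcast carries one symbol per queue, and a good channel state that is missed may not return.

This paper answers the question for independent flows. The controller books some broadcasts in advance. Each flow then solves a single-queue problem in which booked broadcasts are free and every other broadcast is charged to it in full. Under the assumptions of Section~\ref{sec:sys}, the main results are:
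\begin{itemize}
\item Any centralized policy can be imitated by flows that see only their own states and a random timetable. No flow's holding cost increases, and its error and loss costs grow by a factor of at most $1+\eps$. The power grows by a factor $O(\eps^{-1}\ln N+\ln(W/P))$, where $P/W$ is the original power as a fraction of the always-on power (Theorem~\ref{theo:tradeoff}).
\item A deterministic timetable and queue thresholds can be computed in time polynomial in the model size, the buffer lengths and the horizon. If the horizon and the number of coding groups are polynomial in $N$, their cost is within $(1+o(1))\ln N$ of the optimum. Theorem~\ref{theo:main} gives the ratio for every horizon.
\item The leading constant cannot be lowered unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{theo:hard}). The additional term that appears for long horizons also has the right leading constant among policies that use only local observations (Theorem~\ref{theo:local}).
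\end{itemize}
We are not aware of an earlier polynomial-time guarantee for this problem that is sublinear in $N$. The bounds are asymptotic, and for two flows exact dynamic programming (DP) remains preferable.

Several ingredients are borrowed. Buying shared resources in advance and serving the exceptions individually is the strategy of \cite{Grandoni}. Sampling from a scaled fractional solution is randomized rounding \cite{Raghavan}. Lemma~\ref{lem:info} is the standard superadditivity of relative entropy, used as in \cite{Impagliazzo}, and the timetable is found by alternating minimization in the manner of \cite{Csiszar}. The new steps are the reduction of the coupled MDP to single-queue problems with an entropy penalty, and a causal rounding of queues whose extra power is bounded by that same penalty.

Section~\ref{sec:sys} describes the system and Section~\ref{sec:MDP} formulates the MDP. Section~\ref{sec:struct} constructs the policies and states the upper and lower bounds. The longer proofs are in the appendices.

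\section{System}
\label{sec:sys}

\subsection{Network-coded relay with many flows}

The relay keeps one queue for each flow $i\in\{1,\dots,N\}$, where $N\ge2$. It is given $M$ \emph{coding groups} $G_1,\dots,G_M\subseteq\{1,\dots,N\}$, which may overlap. A broadcast for group $m$ carries the XOR of at most one symbol from each flow in $G_m$, and the receivers have the side information needed to decode it. Let
\[
D=\max\{2,|G_1|,\dots,|G_M|\}\le N .
\]
The two-way relay of \cite{Ding} has $N=2$, $M=1$ and $G_1=\{1,2\}$.

\subsection{Assumptions}

Decisions are made at epochs $t=0,\dots,T-1$.
\begin{enumerate}[{A}1]
\item (independent flows) Flow $i$ has an uncontrolled Markov chain $g_i^{(t)}$ with $K_i$ states and a given initial law. It determines the channel state of the flow and its arrivals $f_i(g_i^{(t)})\in\{0,1\}$. The $N$ chains are independent.
\item (finite queues) Queue $i$ carries at most $L_i$ symbols from one epoch to the next, and its initial content is given. Symbols may be discarded at a cost in any epoch.
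\item (broadcasts) Each group can be used once per epoch. Different groups may be used in the same epoch.
\item (state information) The statistics are known, and the current states are observed before each decision.
\end{enumerate}
In \cite{Ding} symbols are discarded only on overflow. Lemma~\ref{lem:local}(a) gives a condition under which our threshold policies do the same. Their guarantees then hold for that model too, since its optimal cost is no smaller.

\section{Markov Decision Process Formulation}
\label{sec:MDP}

\subsection{System State and Action}

The state is $(b_i,g_i)_{i=1}^N$, where $b_i\in\{0,\dots,L_i+1\}$ is the occupancy after the arrivals of the epoch. The action consists of $a_{im}\in\{0,1\}$ for $i\in G_m$, which says whether flow $i$ sends in group $m$, and of the numbers $d_i\ge0$ of discarded symbols. It must satisfy
\[
r_i=b_i-\sum_m a_{im}-d_i\in\{0,\dots,L_i\}.
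\]

\subsection{State Transitions}

Each $g_i$ moves to $g_i'$ by its own transition matrix, and $b_i'=r_i+f_i(g_i')$.

\subsection{Immediate Cost}

The cost of an epoch is
\begin{equation}\label{eq:cost}
\sum_{m=1}^M\tau_m\max_{i\in G_m}a_{im}
+\sum_{i=1}^N\Big(h_i(r_i)+\xi_id_i+\sum_m e_{im}(g_i)a_{im}\Big).
\end{equation}
The first sum is the \emph{power}, with $\tau_m>0$. The $i$th term of the second sum is the \emph{service cost} of flow $i$. Its holding cost $h_i$ is nonnegative, nondecreasing and convex. Its discard cost $\xi_i$ and error costs $e_{im}(g_i)$ are nonnegative.

\subsection{Objective and Dynamic Programming}

The cost of epoch $t$ is weighted by $\beta^t$, where $\beta\in(0,1]$. Let $J^*$ be the minimum expected total cost over all causal policies, which may be randomized and may use the histories of all flows. DP computes $J^*$ on $\prod_i(L_i+2)K_i$ states. By the \emph{size} of an instance we mean $N+M+\sum_i(L_i+K_i)$ plus the bit length of its rational data. The horizon $T$ is finite unless stated otherwise.

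We divide each epoch into $M$ \emph{broadcast steps}, one per group, followed by a \emph{discard step}. There are $n=(M+1)T$ steps in all. Let $\K$ be the set of broadcast steps. For $k=(t,m)\in\K$ write $G_k=G_m$ and $w_k=\beta^t\tau_m$, and put
\[
W=\sum_{k\in\K}w_k,\qquad \Gamma=W/J^*.
\]
Thus $W$ is the power of a relay that is always on.

\section{Structured Policies and Their Approximation Ratio}
\label{sec:struct}

We first define the policies and the relaxation used to analyze them.

\begin{definition}[Timetable]
A timetable is a vector $\q\in[0,1]^{\K}$. Step $k$ is \emph{booked} with probability $q_k$, independently of everything else, and the outcome is announced at that step. In its \emph{local problem}, flow $i$ observes only its own history and the bookings. It pays its service cost, plus $w_k$ whenever it sends in an unbooked step $k$. Let $U_i(\q)$ be the optimal cost of this problem, and let
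\[
\Phi(\q)=\sum_{k\in\K}w_kq_k+\sum_{i=1}^NU_i(\q).
\]
\end{definition}

Suppose that every flow follows its optimal local rule and that the relay broadcasts whenever some flow sends. Each broadcast is then paid for at least once in $\Phi(\q)$. Hence the true cost $J(\q)$ of this policy satisfies $J^*\le J(\q)\le\Phi(\q)$.

\begin{lemma}\label{lem:local}
Timetables have the following properties:
\begin{enumerate}[(a)]
\item $U_i(\q)$ is computed by a single-queue DP and is attained by a threshold rule. The flow sends if and only if its occupancy reaches a threshold, and it discards down to a level. Both depend only on the step, its booking and $g_i$. If $h_i(r)=\lambda_ir$ with $\lambda_i\le(1-\beta)\xi_i$, the rule discards only on overflow.
\item From any $\q$, a deterministic timetable $\q'\in\{0,1\}^{\K}$ with $\Phi(\q')\le\Phi(\q)$ is found by $2|\K|$ evaluations of $\Phi$.
\item $\Phi(\mathbf 0)\le DJ^*$ and $\Phi(\mathbf 1)\le W+J^*$.
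\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:local}. \hfill\IEEEQED

By (c), the empty timetable is optimal if $J^*=0$, so we assume $J^*>0$. The two trivial timetables have ratios at most $D$ and $1+\Gamma$. We will obtain a ratio that is at most logarithmic in these two numbers.

\begin{definition}[Fractional plan]
A plan $\y_i$ for flow $i$ removes a real amount $y_{ik}\ge0$ from queue $i$ at each step $k$, as a function of the history of $g_i$ up to that step. At broadcast steps $y_{ik}\le1$, and $y_{ik}=0$ if $i\notin G_k$. The resulting real occupancy must lie in $[0,L_i]$ at the end of every epoch. Its expected discounted service cost, with $h_i$ interpolated linearly, is denoted by $Q_i(\y_i)$.
\end{definition}

Fix parameters $\kappa>1$ and $v>0$, and set
\begin{equation}\label{eq:par}
\alpha=\frac{\kappa}{v},\qquad
\gamma=\frac{\kappa}{\kappa-1}\Big(\ln(1+\kappa D)+\frac{3e^v}{v^2}\Big).
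\end{equation}
For $x,y\ge0$ define
\begin{equation}\label{eq:psi}
\psi(y,x)=\max_{0\le s\le v}\{sy-(e^s-1)x\}.
\end{equation}
This function is jointly convex and positively homogeneous. It is nonincreasing in $x$, it is nondecreasing and $v$-Lipschitz in $y$, and $0\le\psi(y,x)\le vy$. Maximizing over all real $s$ gives
\begin{equation}\label{eq:psiKL}
\psi(y,x)\le y\ln(y/x)-y+x\qquad(x>0).
\end{equation}
For plans $\y=(\y_i)$ and $\x\in[0,\infty)^{\K}$, the relaxation is the jointly convex function
\begin{equation}\label{eq:F}
F(\y,\x)=\kappa\sum_iQ_i(\y_i)
+\sum_{k\in\K}w_k\Big(\gamma x_k+\sum_{i\in G_k}\E\Big[\frac{y_{ik}}{D}+\alpha\psi(y_{ik},x_k)\Big]\Big).
\end{equation}
For fixed $\x$ it separates over the flows.

\subsection{Decoupling the Flows}

A centralized scheduler can time a broadcast to suit the flows. The next lemma limits the total extent to which it can do so, however many flows there are.

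\begin{lemma}\label{lem:info}
Let $\omega_1,\dots,\omega_N$ be independent, and let $z\in\{0,1\}$ have mean $x>0$. Then $p_i=\E[z\mid\omega_i]$ satisfy
\[
\sum_i\E\,\psi(p_i,x)\le x\ln(1/x).
\]
\end{lemma}
\begin{IEEEproof}
Let $\Pi=\prod_i(p_i/x)$, so that $\E\Pi=1$ by independence. By \eqref{eq:psiKL}, $\E p_i=x$ and Jensen's inequality,
\[
\sum_i\E\,\psi(p_i,x)\le\sum_i\E\Big[p_i\ln\frac{p_i}{x}\Big]
=x\,\E[\ln\Pi\mid z=1]\le x\ln\E[\Pi\mid z=1]\le x\ln\frac1x .
\]
\end{IEEEproof}

In the other direction, the same function $\psi$ pays for turning a plan into whole symbols.

\begin{proposition}\label{prop:round}
Given $\y$ and $\x$, let $q_k=\min\{1,\gamma x_k\}$. Each flow $i$ has a randomized rule in its local problem such that:
\begin{enumerate}[(a)]
\item its expected holding cost is at most that of $\y_i$, and its expected error and discard costs are at most $\kappa$ times those of $\y_i$;
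\item the probability that step $k$ is unbooked and the flow sends in it is at most $\E[y_{ik}/D+\alpha\psi(y_{ik},x_k)]$.
\end{enumerate}
Consequently $J^*\le\Phi(\q)\le F(\y,\x)$.
\end{proposition}
The proof is in Appendix~\ref{app:round}. \hfill\IEEEQED

\begin{theorem}\label{theo:tradeoff}
Assume A1--A4, and consider any causal policy with expected power $P>0$. There are a timetable and randomized local rules under which no flow's expected holding cost increases, each flow's expected error and discard costs increase by a factor of at most $\kappa$, and the expected power is at most
\begin{equation}\label{eq:power}
\big(\gamma+1+\alpha\ln(W/P)\big)P.
\end{equation}
For $\kappa=1+\eps\le2$ and $v=1$, this is $O(\eps^{-1}\ln D+\ln(W/P))\,P$.
\end{theorem}
\begin{IEEEproof}
Let $\omega_i$ be the whole path of $g_i$. Let $z_k$ indicate a broadcast at step $k$, and let $a_{ik}$ be the number of symbols that the policy removes from queue $i$ at step $k$. Define
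\begin{equation}\label{eq:average}
y_{ik}=\E[a_{ik}\mid\omega_i],\qquad p_{ik}=\E[z_k\mid\omega_i],\qquad x_k=\E z_k.
\end{equation}
By A1, conditioning on $\omega_i$ amounts to integrating out the other paths and the randomization of the policy. Since the policy is causal, $y_{ik}$ depends only on the past and present of $g_i$. The queue constraints are linear, so $\y_i$ is a plan. It has the same expected error and discard costs as the policy. By Jensen's inequality its holding cost is no larger.

For $k\in\K$ we have $y_{ik}\le p_{ik}$. Hence $\sum_{i\in G_k}\E y_{ik}/D\le x_k$, and Lemma~\ref{lem:info} gives $\sum_{i\in G_k}\E\psi(y_{ik},x_k)\le x_k\ln(1/x_k)$. Steps with $x_k=0$ contribute nothing. Since $\sum_kw_kx_k=P$, concavity gives
\[
\sum_kw_kx_k\ln(1/x_k)\le P\ln(W/P).
\]
The sum over $\K$ in \eqref{eq:F} is therefore at most \eqref{eq:power}. Now apply Proposition~\ref{prop:round}.
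\end{IEEEproof}

\subsection{Threshold Policies in Polynomial Time}

Theorem~\ref{theo:tradeoff} starts from a policy that we cannot compute. To obtain an algorithm we minimize $F$ instead. The following lemma allows us to do so on a grid, with a relative error that does not depend on the range of the costs.

\begin{lemma}\label{lem:grid}
Let $1/\eps$ be a positive integer. For every plan $\y_i$ there is a plan $\y_i'$ whose amounts are multiples of $\eps/n$, such that $y'_{ik}\le(1+\eps)y_{ik}$ at every step and $Q_i(\y_i')\le(1+\eps)Q_i(\y_i)$.
\end{lemma}
The proof is in Appendix~\ref{app:grid}. \hfill\IEEEQED

Define
\begin{equation}\label{eq:R}
\ell=\max\Big\{3,\big\lceil\ln\min\{\Gamma,(nD)^5\}\big\rceil\Big\},\qquad
R=\Big(\sqrt{\ln D}+\sqrt{\ell/\ln\ell}\,\Big)^2 .
\end{equation}

\begin{proposition}\label{prop:value}
Let $\rho=\gamma+1+2\kappa+\alpha\ell$.
\begin{enumerate}[(a)]
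\item There are $\y^\circ$ and $\x^\circ$ such that $F(\y^\circ,\x^\circ)\le(1+\frac1{nD})\rho J^*$ and $w_kx^\circ_k\le2J^*$ for all $k$.
\item There are explicit $\kappa$ and $v$, depending only on $D$ and $\ell$, for which $\rho\le\big(1+O(\frac{\ln\ln R}{\ln R})\big)R$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:value}. \hfill\IEEEQED

The algorithm alternates between two minimizations of $F$. For fixed $\x$, each flow solves a single-queue DP on the grid. For fixed $\y$, each $x_k$ solves a scalar convex problem. When progress stops, we set $q_k=\min\{1,\gamma x_k\}$ and apply Lemma~\ref{lem:local}(b) and (a).

\begin{theorem}\label{theo:main}
Assume A1--A4. A deterministic algorithm, running in time polynomial in the instance size and $T$, finds a timetable $\q\in\{0,1\}^{\K}$ and threshold rules such that
\begin{equation}\label{eq:main}
J^*\le J(\q)\le\Phi(\q)\le\Big(1+O\Big(\frac{\ln\ln R}{\ln R}\Big)\Big)R\,J^*,
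\end{equation}
where the implied constant is absolute. In particular, if $MT\le N^c$ for a fixed $c$, the ratio is at most $(1+o(1))\ln N$ as $N\to\infty$.
\end{theorem}
The proof is in Appendix~\ref{app:main}. \hfill\IEEEQED

The controller stores at most $n\sum_iK_i$ thresholds and makes one comparison per flow and step. The guarantee needs no condition on the traffic rates or on the mixing of the channels. It does not grow with the horizon when $\Gamma$ stays bounded. Two infinite-horizon versions follow.

\begin{corollary}\label{cor:disc}
Let $\beta<1$ and $T=\infty$. Theorem~\ref{theo:main} holds with $T$ replaced, in the running time and in $n$, by an effective horizon $T_0$. This horizon is at most $(1-\beta)^{-1}$ times a polynomial in the instance size.
\end{corollary}

\begin{corollary}\label{cor:avg}
Let $M=1$ and $\beta=1$. Suppose that the chains are irreducible and stationary and that the queues start empty. Let $\bar J=\liminf_{T\to\infty}J^*/T>0$, and define $R$ by \eqref{eq:R} with $\ell=\max\{3,\lceil\ln(\tau_1/\bar J)\rceil\}$. Then a constant booking probability and time-invariant thresholds achieve a long-run average cost of at most $\big(1+O(\frac{\ln\ln R}{\ln R})\big)R\bar J$.
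\end{corollary}
The proofs are in Appendix~\ref{app:cor}. \hfill\IEEEQED

In Corollary~\ref{cor:avg}, a single number tunes the coordination of all $N$ flows.

\subsection{Limits on the Approximation Ratio}

The two terms in \eqref{eq:R} have different causes. The first is computational, and it applies to all algorithms.

\begin{theorem}\label{theo:hard}
For every $\eps\in(0,1)$ there is $c$ such that approximating $J^*$ within $(1-\eps)\ln N$ is NP-hard, even when $M=1$, $L_i=1$, the holding costs are linear, and $T$ and the instance size are at most $N^c$. The same holds for $T=\infty$ with $(1-\beta)^{-1}\le N^c$.
\end{theorem}

The second term is the price of not sharing observations. Call a policy \emph{local} if each flow acts only on its own history, on private randomness, and on shared randomness that is independent of all the chains. Timetable policies are local.

\begin{theorem}\label{theo:local}
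There are instances with $M=1$, \emph{i.i.d.} channels and $N\to\infty$ in which $R=(1+o(1))\ell/\ln\ell\to\infty$ and every local policy costs at least $(1-o(1))RJ^*$.
\end{theorem}
The proofs are in Appendix~\ref{app:lower}. \hfill\IEEEQED

Both are worst-case statements. The instances of Theorem~\ref{theo:hard} have deterministic channel sequences, and those of Theorem~\ref{theo:local} have superpolynomial horizons. Better ratios may be possible for particular fading models, or for centralized algorithms on very long horizons.

\section{Conclusion}

This paper measured the cost of avoiding the curse of dimensionality in a network-coded relay with independent flows. When the horizon and the number of coding groups are polynomial in $N$, the best ratio achievable in polynomial time is $\ln N$ to first order, unless $\mathrm{P}=\mathrm{NP}$. A timetable and one threshold rule per flow attain it. No monotonicity of the optimal policy is needed, since convexity is used only within each queue. Correlated flows, and limits on the number of groups used in one epoch, remain to be studied.

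\appendices

\section{}
\label{app:local}

\subsubsection*{Proof of Lemma~\ref{lem:local}(a)}
Let $V_k(b,g)$ be the local cost-to-go before step $k$, with $V_{n+1}=0$. At the discard step of epoch $t$,
\[
V_k(b,g)=\min_{0\le r\le\min\{b,L_i\}}\Big\{\beta^t\big(\xi_i(b-r)+h_i(r)\big)+\E\big[V_{k+1}(r+f_i(g'),g')\mid g\big]\Big\}.
\]
At a broadcast step $k=(t,m)$ with $i\in G_k$, $V_k(b,g)$ is the average over the booking of
\[
\min\{V_{k+1}(b,g),\ \pi+V_{k+1}(b-1,g)\},\qquad
\pi=\beta^te_{im}(g)+w_k\IND_{\{k\text{ unbooked}\}},
\]
where the second option requires $b\ge1$. Averages and infimal convolutions of convex sequences are convex. By induction $V_k$ is convex in $b$, and both minimizers have the stated form.

An extra symbol can always be discarded in the next epoch. With linear holding cost, keeping it therefore costs at most $\beta^t(\lambda_i+\beta\xi_i)$. Under the stated condition this is at most $\beta^t\xi_i$, and we break ties in favor of keeping. \hfill\IEEEQED

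\subsubsection*{Proof of Lemma~\ref{lem:local}(b)}
The expected cost of a fixed local rule is affine in each $q_k$. Hence $\Phi$ is concave in each $q_k$. Replace the coordinates one at a time by the better of $0$ and $1$. \hfill\IEEEQED

\subsubsection*{Proof of Lemma~\ref{lem:local}(c)}
Each flow can simulate the other flows privately and follow the optimal policy. This preserves its expected service cost. At $\q=\mathbf 0$ the charges total at most $D$ times the power of the optimal policy. At $\q=\mathbf 1$ there are no charges. \hfill\IEEEQED

\section{}
\label{app:round}

\subsubsection*{A survival curve}
For $S\in[0,1]$ let
\[
\nu(S)=\min\Big\{\kappa,\ \frac1D+\alpha\ln\Big(1+\frac{\gamma S}{\alpha}\Big)\Big\}.
\]
Taking $s=\min\{v,\ln(1+\gamma S/\alpha)\}$ in \eqref{eq:psi} gives
\begin{equation}\label{eq:key}
\nu(S)y-\gamma Sx\le\frac yD+\alpha\psi(y,x)\qquad(x,y\ge0).
\end{equation}
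Let $S(u)$ solve $S'=-\nu(S)$ with $S(0)=1$ until it reaches $0$, and let it remain $0$ afterwards. We claim that $S(1)=0$. Substitute $s=\ln(1+\gamma S/\alpha)$ and put $s_0=1/(\alpha D)$. The time needed to reach $0$ is
\begin{align*}
\int_0^1\frac{dS}{\nu(S)}
&\le\frac1\kappa+\frac1\gamma\int_0^ve^s\Big[\frac1{s_0+s}-\frac1v\Big]^+ds\\
&\le\frac1\kappa+\frac1\gamma\Big(\int_0^v\frac{ds}{s_0+s}+\int_0^v(e^s-1)\Big(\frac1s-\frac1v\Big)ds\Big).
\end{align*}
The first integral in the last line is $\ln(1+\kappa D)$. The second is
\[
\sum_{j\ge1}\frac{v^j}{j\,(j+1)!}\le3\sum_{j\ge1}\frac{v^j}{(j+2)!}\le\frac{3e^v}{v^2}.
\]
By \eqref{eq:par} the total is at most $1$, as claimed.

Since $\nu$ is nondecreasing, $S$ is convex, and so $S(u)\le1-u$ on $[0,1]$. Define
\[
\sigma(Y)=\lfloor Y\rfloor+1-S(Y-\lfloor Y\rfloor).
\]
Then $\sigma(Y)\ge Y$, and $\sigma$ is continuous, nondecreasing and Lipschitz with constant $\nu(1)\le\kappa$.

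\subsubsection*{The rule}
Fix a flow and condition on the path of its chain. Let $Y$ be the total amount that its plan has removed so far, and let $u=Y-\lfloor Y\rfloor$. Let $X$ be the number of symbols actually removed. We maintain
\begin{equation}\label{eq:inv}
\Pr(X=\lfloor Y\rfloor)=S(u),\qquad\Pr(X=\lfloor Y\rfloor+1)=1-S(u).
\end{equation}
This holds initially. Split discard amounts into pieces of size at most $1$. For a step with amount $y\le1$, remove one symbol with the following probability $\theta$.
\begin{enumerate}[(i)]
\item Suppose $u+y<1$. If $X=\lfloor Y\rfloor$, take $\theta=1-S(u+y)/S(u)$. Otherwise take $\theta=0$.
\item Suppose $u+y\ge1$, and put $u'=u+y-1\le u$. If $X=\lfloor Y\rfloor$, take $\theta=1$. Otherwise take $\theta=(1-S(u'))/(1-S(u))\le1$.
\end{enumerate}
A zero denominator occurs only on an event of probability zero. Both cases preserve \eqref{eq:inv}, and $\theta$ uses only the past and present.

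At a broadcast step, the flow draws a number uniformly from $[0,q_k]$ if the step is booked, and uniformly from $(q_k,1]$ otherwise. It sends if this number is at most $\theta$. The number is uniform on $[0,1]$ and independent of the earlier steps. So the flow sends with probability $\theta$, and it sends in an unbooked step with probability $[\theta-q_k]^+$.

\subsubsection*{Proof of (a)}
By \eqref{eq:inv}, $\lfloor Y\rfloor\le X\le\lceil Y\rceil$. The queue constraints are integer bounds on $Y$, so $X$ satisfies them too. Also $\E X=\sigma(Y)\ge Y$. The actual occupancy thus lies on two adjacent integers, and its mean is at most the planned occupancy. Since $h_i$ is nondecreasing and affine between these integers, the holding cost does not increase. The expected number of symbols removed in a step is $\sigma(Y+y)-\sigma(Y)\le\kappa y$. This bounds the error and discard costs.

\subsubsection*{Proof of (b)}
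There is nothing to prove if $q_k=1$. Otherwise write $q_k=\gamma x<1$. In case (i), the probability in question is
\[
[S(u)-S(u+y)-\gamma xS(u)]^+\le[\nu(S(u))y-\gamma xS(u)]^+.
\]
In case (ii) it is
\[
S(u)(1-\gamma x)+[1-S(u')-\gamma x(1-S(u))]^+.
\]
If the positive part vanishes, this is at most $\nu(S(u))y-\gamma xS(u)$, because $S(u)=S(u)-S(1)$ and $1-u\le y$. If not, it equals
\[
\sigma(Y+y)-\sigma(Y)-\gamma x\le\nu(1)y-\gamma x.
\]
In every case \eqref{eq:key} applies, and averaging over the path gives (b). Adding the costs of these rules over all flows gives $\Phi(\q)\le F(\y,\x)$. \hfill\IEEEQED

\section{}
\label{app:grid}

Drop the flow index, and let $Y_k=\sum_{j\le k}y_j$ with $Y_0=0$. Put $\eta=\eps/((1+\eps)n)$ and
\[
\Lambda(Y)=\lfloor Y\rfloor+\min\{1,(1+\eps)(Y-\lfloor Y\rfloor)\}.
\]
The function $\Lambda$ is nondecreasing and $(1+\eps)$-Lipschitz, and $\Lambda(Y+1)=\Lambda(Y)+1$. Let $Y_k'$ be $\max_{0\le j\le k}\Lambda(Y_j-j\eta)$, rounded up to a multiple of $\eps/n$. Set $y_k'=Y_k'-Y_{k-1}'$. This definition is causal.

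At step $k$ the maximum increases by at most $[(1+\eps)y_k-\eps/n]^+$. Hence $y_k'\le(1+\eps)y_k$. If $y_k\le1$, the maximum increases by at most $1$, and so $y_k'\le1$.

Let $u=Y_k-\lfloor Y_k\rfloor$. Since $k\eta\le\eps/(1+\eps)$,
\[
\lceil Y_k\rceil\ge Y_k'\ge\Lambda\Big(Y_k-\frac{\eps}{1+\eps}\Big)=\lfloor Y_k\rfloor+[(1+\eps)u-\eps]^+.
\]
Thus $Y_k'\in[\lfloor Y_k\rfloor,\lceil Y_k\rceil]$, so $\y'$ is a plan. Moreover,
\[
\lceil Y_k\rceil-Y_k'\le(1+\eps)(\lceil Y_k\rceil-Y_k).
\]
The two occupancies therefore lie in one unit interval, and the distance from its lower end grows by a factor of at most $1+\eps$. On this interval $h_i$ is affine, nonnegative and nondecreasing. So the holding cost grows by a factor of at most $1+\eps$, as do the error and discard costs. \hfill\IEEEQED

\section{}
\label{app:value}

\subsubsection*{Proof of Proposition~\ref{prop:value}(a)}
Apply \eqref{eq:average} to an optimal policy with power $P\le J^*$. Then $w_kx_k\le J^*$ for all $k$.

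Suppose first that $\ell\ge\ln\Gamma$. The function $P\ln(W/P)$ increases up to $P=W/e$, where it takes its maximum $W/e$. It is therefore at most $J^*\max\{1,\ln\Gamma\}\le\ell J^*$. The proof of Theorem~\ref{theo:tradeoff} now gives
\begin{equation}\label{eq:first}
F(\y,\x)\le\kappa(J^*-P)+(\gamma+1)P+\alpha\ell J^*\le\rho J^*.
\end{equation}

Otherwise $\ell\ge5\ln(nD)$. Let $\eps=1/(nD)$. Obtain $\y^\circ$ from $\y$ by Lemma~\ref{lem:grid}, and put $\x^\circ=(1+\eps)\x$. Fix $k\in\K$ and drop its index. Let $\delta=\eps/(2n)$ and $B_i=\{p_i\ge\delta\}$. Outside $B_i$ we have $y_i^\circ<\eps/n$, and hence $y_i^\circ=0$. By homogeneity,
\[
\psi(y_i^\circ,x^\circ)\le(1+\eps)\psi(p_i,x)\IND_{B_i}.
\]
It suffices to prove
\begin{equation}\label{eq:rare}
\alpha\sum_{i\in G_k}\E[\psi(p_i,x)\IND_{B_i}]\le(\alpha\ell+2\kappa)x,
\end{equation}
because all the other terms of $F$ grow by a factor of at most $1+\eps$.

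If $x\ge\delta^2/(2D)=1/(8n^4D^3)$, then $x\ge(nD)^{-5}$ because $n,D\ge2$. Lemma~\ref{lem:info} gives \eqref{eq:rare}.

If $x<\delta^2/(2D)$, put
\[
\mu=\sum_{i\in G_k}\Pr(B_i),\qquad
\Sigma=\sum_{i\in G_k}\E[p_i\IND_{B_i}]=\sum_{i\in G_k}\E[z\IND_{B_i}].
\]
Then $\Sigma\ge\delta\mu$, and Markov's inequality gives $\mu\le Dx/\delta<\delta/2$. The events $B_i$ are independent, and $z\sum_i\IND_{B_i}\le z+\sum_{i<j}\IND_{B_i}\IND_{B_j}$. Therefore
\[
\Sigma\le x+\mu^2/2\le x+\Sigma/4 .
\]
Since $\alpha\psi(p_i,x)\le\kappa p_i$, the left side of \eqref{eq:rare} is at most $\kappa\Sigma\le2\kappa x$. \hfill\IEEEQED

\subsubsection*{Proof of Proposition~\ref{prop:value}(b)}
Let $a=\sqrt{\ln D}$ and $b=\sqrt{\ell/\ln\ell}$, so that $R=(a+b)^2>6$. Choose
\[
v=\ln R,\qquad\kappa=1+r,\qquad r=\frac{a+b/v}{b+a/v}.
\]
Then $1/v\le r\le v$, $r\le a/b+1/v$ and $1/r\le b/a+1/v$. Since $\ln(1+\kappa D)\le a^2+\ln(2+v)$,
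\[
\gamma\le\Big(1+\frac1r\Big)a^2+(1+v)\Big(\ln(2+v)+\frac{3R}{v^2}\Big)\le a^2+ab+O(R/v).
\]
Next, $\sqrt\ell\le\ell/\ln\ell\le R$, so $\ln\ell\le\ln R+\ln\ln\ell\le v+\ln(2v)$. Hence
\[
\alpha\ell=(1+r)b^2\,\frac{\ln\ell}{v}\le\Big(b^2+ab+\frac{b^2}{v}\Big)\Big(1+\frac{\ln(2v)}{v}\Big).
\]
Finally $1+2\kappa=O(v)$. Adding the three bounds proves the claim. \hfill\IEEEQED

\section{}
\label{app:main}

The algorithm does not know $\ell$. It tries every integer from $3$ to $\lceil5\ln(nD)\rceil$, with the parameters of Proposition~\ref{prop:value}(b), and returns the timetable with the smallest $\Phi$. The time bound below holds for every trial. The cost bound concerns the correct one.

Compute $J_0=\Phi(\mathbf 0)\in[J^*,DJ^*]$ and set
\[
\eps=\frac1{nD},\quad B=(nD)^2,\quad\underline x_k=\frac{J_0}{Bw_k},\quad
\zeta=\frac{\eps}{32B^2(1+\alpha D)},\quad\delta=\frac{\eps\zeta}{6}.
\]
Let $\hat F(\x)=\min_{\y}F(\y,\x)$, where the minimum is over all plans. This function is convex. We will use the following consequence of \eqref{eq:F}:
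\begin{equation}\label{eq:mass}
\sum_kw_k\sum_{i\in G_k}\E y_{ik}\le DF(\y,\x).
\end{equation}

\subsubsection*{Minimization over plans}
Apply Lemma~\ref{lem:grid} with $\eps'=1/\lceil(1+\kappa D)/\delta\rceil$. Since $\alpha\psi$ is $\kappa$-Lipschitz in $y$, \eqref{eq:mass} shows that $F$ grows by a factor of at most $1+\eps'(1+\kappa D)$. Thus the best plans $\y$ on the grid of spacing $\eps'/n$ satisfy
\begin{equation}\label{eq:oracle}
F(\y,\x)\le(1+\delta)\hat F(\x).
\end{equation}
For each flow they are found by backward induction over the step, the grid occupancy and $g_i$. A forward pass then gives the law of each $y_{ik}$.

\subsubsection*{The iteration}
Start from $\x=\underline\x$. Compute the best grid plans $\y$ for $\x$. Then compute a minimizer $\x^+$ of $F(\y,\cdot)$ over $\x^+\ge\underline\x$, which consists of $|\K|$ scalar convex problems. Stop if $F(\y,\x^+)\ge(1-\delta)F(\y,\x)$. Otherwise repeat from $\x^+$.

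The optimal local rules for $\q=\mathbf 0$ are grid plans. They show that the first value of $F$ is at most $(\gamma+\kappa+1)J_0$. Every value is at least $J^*\ge J_0/D$. So there are at most $1+\delta^{-1}\ln((\gamma+\kappa+1)D)$ iterations.

\subsubsection*{Quality at termination}
Let $(\y,\x)$ be the final pair, and write $H(\cdot)=F(\y,\cdot)$. Let $\x^\star$ be the componentwise maximum of $\x^\circ$ and $\underline\x$. Since $\psi$ is nonincreasing in $x$,
\begin{equation}\label{eq:comp}
\hat F(\x^\star)\le(1+\eps)\rho J^*+\gamma nJ_0/B\le(1+2\eps)\rho J^*.
\end{equation}
Put $\Delta=\x^\star-\x$. Since $x^\star_k\le2B\underline x_k$, we have $|\Delta_k|\le2Bx_k$ and $\zeta|\Delta_k|\le x_k/2$.

The derivative of $\psi$ in $x>0$ is $1-\min\{e^v,\max\{1,y/x\}\}$. It is continuous and piecewise smooth, with derivative at most $y/x^2$. Together with \eqref{eq:mass}, this gives
\[
H(\x+\zeta\Delta)+H(\x-\zeta\Delta)-2H(\x)\le16\zeta^2B^2\alpha D\,H(\x).
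\]
Since $\x+\zeta\Delta\ge\underline\x$, the stopping rule gives $H(\x+\zeta\Delta)\ge(1-\delta)H(\x)$. Hence
\[
\hat F(\x-\zeta\Delta)\le H(\x-\zeta\Delta)\le(1+\delta+16\zeta^2B^2\alpha D)H(\x).
\]
Now $(1+\zeta)\x=(\x-\zeta\Delta)+\zeta\x^\star$. By \eqref{eq:oracle} and the convexity of $\hat F$,
\[
(1+\zeta)(1-\delta)H(\x)\le(1+\zeta)\hat F(\x)\le\hat F(\x-\zeta\Delta)+\zeta\hat F(\x^\star).
\]
Combining the last two displays and dividing by $\zeta$ yields
\[
\hat F(\x^\star)\ge\Big(1-\frac{3\delta}{\zeta}-16\zeta B^2\alpha D\Big)H(\x)\ge(1-\eps)H(\x).
\]
By \eqref{eq:comp}, Proposition~\ref{prop:round} and Lemma~\ref{lem:local}, the resulting deterministic timetable satisfies
\[
\Phi(\q)\le\frac{1+2\eps}{1-\eps}\,\rho J^*.
\]
Since $R=O(\ln(nD))$, Proposition~\ref{prop:value}(b) gives \eqref{eq:main}. If $MT\le N^c$, then $\ell/\ln\ell=o(\ln N)$, so $R\le(1+o(1))\ln N$.

All grids and iteration counts are polynomial. The estimates tolerate sufficiently small inverse-polynomial relative errors in $F$, $\x$ and the parameters, which change the final bound by a factor $1+O(\eps)$. Polynomially many bits therefore suffice for the logarithms and scalar minimizations. The final evaluations of $\Phi$ use exact rational arithmetic. \hfill\IEEEQED

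\section{}
\label{app:cor}

Increasing $\ell$ by one changes $R$ by $O(\sqrt R)$. This change, and any additive constant, is absorbed by the error term in \eqref{eq:main}. Write $J_T^*$ for the optimal cost with horizon $T$.

\subsubsection*{Proof of Corollary~\ref{cor:disc}}
Compute the infinite-horizon value $J_0=\Phi(\mathbf 0)\in[J^*,DJ^*]$ by one linear program per flow. It is a rational number of polynomial length. Discarding every symbol from epoch $T_0$ onward costs at most $\beta^{T_0}\bar c$, where
\[
\bar c=\sum_i\Big(\xi_iL_i+\frac{\xi_i+h_i(0)}{1-\beta}\Big).
\]
Take the least $T_0\ge1$ with $\beta^{T_0}\bar c\le J_0/(2D)$. It obeys the stated bound. Also $J^*/2\le J^*_{T_0}\le J^*$, so truncation at most doubles $\Gamma$.

Apply Theorem~\ref{theo:main} with horizon $T_0$, and book nothing afterwards. Continuing beyond $T_0$ adds at most $J^*/2$ to $\Phi$. The convexity in Appendix~\ref{app:local} passes to the infinite-horizon limit, so the optimal local rules are still threshold rules. They are obtained by backward induction from the solutions of the linear programs. \hfill\IEEEQED

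\subsubsection*{Proof of Corollary~\ref{cor:avg}}
Choose $\kappa$, $v$ and $\rho$ for $\ell+1$. Take $T$ such that
\[
T\bar J/2\le J_T^*\le(1+1/R)T\bar J,\qquad\kappa\sum_i\xi_iL_i\le T\bar J.
\]
By \eqref{eq:first} there is a pair $(\y,\x)$ on this horizon with $F\le\rho J_T^*$.

For each offset $j\in\{0,\dots,T-1\}$, discard all symbols before epoch $j$. Then repeat $\y$ on consecutive blocks of $T$ epochs, discarding what remains at the end of each block. Extend $\x$ periodically with the same offset. By stationarity, each block contributes at most $\rho J_T^*+T\bar J$ to $F$.

Average these $T$ pairs. The averaged $\x$ is a constant $\bar x$. By convexity, the long-run value of $F$ per epoch is at most $(\rho(1+1/R)+1)\bar J$. By Proposition~\ref{prop:round}, the same bound holds for the bookings and local costs with $q=\min\{1,\gamma\bar x\}$.

Each local problem is now a finite time-homogeneous MDP. For each discount factor below $1$ it has an optimal stationary threshold rule. There are finitely many such rules, so one of them is optimal along a sequence of discount factors tending to $1$. That rule is optimal for the average cost \cite{Puterman}. \hfill\IEEEQED

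\section{}
\label{app:lower}

In both constructions $M=1$, $G_1=\{1,\dots,N\}$, $\tau_1=\xi_i=L_i=1$ and $h_i(r)=\lambda r$. Each flow starts with one symbol and has no arrivals. Its channel is either good, with error cost $0$, or bad, with error cost $1$.

\subsubsection*{Proof of Theorem~\ref{theo:hard}}
We use the following result of Dinur and Steurer \cite{Dinur}. For every $\eps>0$, it is NP-hard to approximate the minimum size of a set cover within $(1-\eps)\ln N$, on instances with $N$ elements and polynomially many sets.

Let the sets be $A_0,\dots,A_{s-1}$, and let $k^*\ge1$ be the minimum size of a cover. The chain of flow $i$ counts the epochs up to $s$ and then stays there. Its channel is good exactly at the epochs $t<s$ with $i\in A_t$. These chains are deterministic and hence independent. Let $\lambda=1/(N^2s)$. Take either $\beta=1$ and $T=1/\lambda$, or $\beta=1-\lambda$ and $T=\infty$.

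Broadcasting at the epochs of a minimum cover costs at most $k^*+Ns\lambda=k^*+1/N$. Conversely, consider any schedule, and select $A_t$ for each epoch $t<s$ with a broadcast. Each such broadcast costs at least $\beta^s\ge1-N^{-2}$. The symbol of an uncovered element is sent on a bad channel, discarded or held to the end. In each case its service cost is at least $1$. In the discounted case, for example, removal at epoch $t$ costs $(1-\beta^t)+\beta^t$. Adding one set for each uncovered element gives a cover. Therefore
\[
(1-N^{-2})k^*\le J^*\le k^*+1/N,
\]
and the theorem follows from the quoted result with $\eps/2$. \hfill\IEEEQED

\subsubsection*{Proof of Theorem~\ref{theo:local}}
Let each channel be good with probability $p=1/(N\ln N)$, independently in every epoch. Take $\beta=1$, $T=\lceil N^2p^{-N}\rceil$ and $\lambda=1/T$.

A symbol that is not sent on a good channel has service cost at least $1$, so $J^*\ge1$. A centralized scheduler can wait until all channels are good and then broadcast once. Hence $J^*\le1+N\lambda p^{-N}\le1+1/N$. It follows that $\ell=(1+o(1))N\ln N$, and that both $\ell/\ln\ell$ and $R$ are $(1+o(1))N$.

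Consider a local policy and condition on its shared randomness. The flows are then independent. Let $\mu_t$ be the expected number of symbols sent on good channels at epoch $t$. Then $\mu_t\le Np=1/\ln N$. By inclusion and exclusion, the probability of a broadcast at epoch $t$ is at least $\mu_t-\mu_t^2/2$. Since $\sum_t\mu_t\le N$, the total cost is at least
\[
\Big(1-\frac1{2\ln N}\Big)\sum_t\mu_t+\Big(N-\sum_t\mu_t\Big)\ge\Big(1-\frac1{2\ln N}\Big)N,
\]
which is $(1-o(1))RJ^*$. \hfill\IEEEQED

\end{document}
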